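# Optimal Subnetwork Size for Quantifying Epistemic Uncertainty in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

FLARE (Gupta et al., 2026) approximates the Fisher–Laplace covariance of a diffusion model from $m$ of its $p$ parameters, chosen at random. Its guarantee depends on a coherence $\mu$, a condition number $\kappa$ and an alignment constant $\gamma$. Under the same assumptions, we show that the optimal subnetwork size for relative error $\varepsilon$ and failure probability $\delta$ is, up to absolute constants,

$$\min\Big\{p,\;p\mu\Big(\frac{\kappa^2\log(1/\delta)}{\gamma\varepsilon^2}+\log\frac{\min\{k,\kappa/\varepsilon\}}{\delta}\Big)\Big\},$$

where $k$ is the rank of the training Jacobian. A robust estimator on a uniformly random subnetwork attains this size in trace norm, even when the subnetwork is too small to preserve the rank. The lower bound holds for all adaptive estimators whenever $k\ge2$ and $\mu\ge4k/p$. We also give matching upper and lower bounds on the worst-case error of FLARE itself.

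## 1 Introduction

A Laplace posterior assigns an epistemic uncertainty score to each sample of a diffusion model, but the score involves all $p$ network parameters. Gupta et al. (2026) reduce the cost by keeping a uniformly random subnetwork of size $m$. Their Theorem 1 bounds the relative error in the trace of the one-step covariance by

$$\tilde O\Big(\kappa\sqrt{\frac{p\mu}{\gamma m\delta}}\Big).\tag{1}$$

Their statement prints $\gamma$ in the numerator. It belongs in the denominator, because their hypothesis weakens as $\gamma$ decreases.

This guarantee has two weaknesses. First, it is polynomial in $1/\delta$, so a union bound over many denoising steps and samples is expensive. Second, its proof needs the subnetwork to preserve every direction of the training Jacobian. That requires order $p\mu\log k$ parameters in the worst case, although the covariance depends on only a few directions.

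We show that both weaknesses are real for FLARE and that a different estimator on the same subnetwork removes both.

**Contributions.**

- **An optimal estimator.** We replace $1/\delta$ by $\log(1/\delta)$ and $\log k$ by $\log\min\{k,\kappa/\varepsilon\}$. We control the trace norm of the error, which dominates its trace (Theorem 1).
- **A matching lower bound.** No estimator that reads $m$ parameters, even adaptively, improves our subnetwork size by more than a constant factor (Theorem 2).
- **The worst case of FLARE.** We sharpen (1) to a tight bound, and show that FLARE has no finite guarantee below order $\min\{p,p\mu\log(k/\delta)\}$ parameters (Theorem 3).

### 1.1 Preliminaries on the Fisher–Laplace Covariance

Let $J_t\in\mathbb R^{d\times p}$ be the parameter Jacobian of the denoiser at reverse step $t$. Let $J_{\rm pop}\in\mathbb R^{k\times p}$, with $k=nd$, stack the Jacobians of $n$ training pairs. Write $A=J_{\rm pop}^\top$ and $B=J_t^\top$. As in the theorem of Gupta et al., the target is

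$$V=B^\top(AA^\top)^+B=X_\star^\top X_\star,\qquad X_\star=A^+B.$$

For a set or list $I$ of coordinates, $A_I$ and $B_I$ denote the corresponding rows. FLARE, in the form analyzed there, draws a uniform $m$-subset $I$ and returns

$$\tilde V=\tilde X^\top\tilde X,\qquad \tilde X=A_I^+B_I .$$

### 1.2 Formalizing the Estimation Problem

Let $A$ have full column rank and singular values $\sigma_1\ge\dots\ge\sigma_k>0$. Let $U\in\mathbb R^{p\times k}$ be an orthonormal basis of its range, with rows $u_i^\top$. Let $R=B-AX_\star$, with rows $r_i^\top$. Given $\mu\le1$, $\kappa\ge1$ and $\gamma>0$, we call $(A,B)$ *admissible* if it meets the three assumptions of Gupta et al.:

- **Conditioning.** $\sigma_1/\sigma_k\le\kappa$.
- **Coherence.** $\max_i\|u_i\|^2\le\mu$, which forces $\mu\ge k/p$.
- **Alignment.** $\|AX_\star\|_F^2\ge\gamma\|R\|_F^2$.

An *estimator of size $m$* reads at most $m$ rows of $[A\ B]$, possibly adaptively and at random. Throughout, $0<\varepsilon\le1/4$, $0<\delta\le1/32$ and $L=\log(1/\delta)$. The trace norm is $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants.

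## 2 Related Work

The bound (1) comes from the sketch-and-solve analysis of least squares (Drineas and Mahoney, 2018). Niu et al. (2026) describe the bias and variance of subsampled least squares much more precisely, but for uniform sampling they still assume $m\ge Cp\mu\log(k/\delta)$. Raha et al. (2026) study a different target, the damped predictive variance, and show that subnetworks underestimate it.

The closest high-confidence result is the median-of-means regression of Hsu and Sabato (2016). For a scalar response and $m\ge Cp\mu L\log(p\mu)$, it gives $\|A(\hat X-X_\star)\|^2\le C(p\mu L/m)\|R\|^2$. For $d=1$ and above that threshold, the first term of our upper bound therefore follows from their work. Theorem 1 is new in replacing their threshold by the optimal one.

| Result | Subnetwork size divided by $p\mu$ |
|---|---|
| Gupta et al. (2026) | $\tilde O\big(\kappa^2/(\gamma\varepsilon^2\delta)\big)$ |
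| From Hsu and Sabato (2016), $d=1$ | $O\big(\kappa^2L/(\gamma\varepsilon^2)+L\log(p\mu)\big)$ |
| Theorems 1 and 2, when below $p$ | $\Theta\big(\kappa^2L/(\gamma\varepsilon^2)+L+\log\min\{k,\kappa/\varepsilon\}\big)$ |

Several of our ingredients are borrowed.

- Our loss is Huber regression with a concomitant scale (Huber, 1981), written as a square-root lasso (Belloni et al., 2011) on the outliers, much as in Minsker et al. (2022).
- Multiplying two independent estimates is a standard way to estimate a quadratic functional.
- Lemma 1 builds an approximate dual certificate, in the spirit of the golfing scheme (Gross, 2011), from randomized Kaczmarz steps (Strohmer and Vershynin, 2009). Its robustness to deletions uses the sprinkling argument of Aizenman et al. (1983).
- The two regimes in Theorem 3 mirror scalar phenomena in Catoni (2012) and Kearns and Saul (1998).
- Our hard instances build on the usual coupon-collector example (Tropp, 2011).

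## 3 Method

Put $\ell=\log(16/\delta)$, $s=6\ell$ and $M=2\lfloor m/4\rfloor$.

### 3.1 Robust Subnetwork Fit

A single large residual row can ruin a least-squares fit, so we allow the fit to correct a few rows. For a list $S$ of $M$ coordinates and a radius $\omega>0$, define

$$X_S(\omega)\in\arg\min_{\|X\|_F\le\omega}\ \min_{E\in\mathbb R^{M\times d}}\Big\{\|B_S-A_SX-E\|_F+\frac1{\sqrt s}\sum_{j=1}^M\|E_j\|\Big\},\tag{2}$$

where $E_j^\top$ is the $j$-th row of $E$. This problem is convex and needs no estimate of the residual scale. We take the minimizer of smallest norm.

### 3.2 Cross Product and Radius Selection

A small subnetwork leaves some directions almost unobserved, and the fit can be badly wrong along them. Squaring one fit would retain that error. We instead multiply two independent fits, and use the largest radius at which they still agree.

> **Algorithm 1 (Robust FLARE).** *Inputs:* $m$, $\delta$, and an upper bound $\bar\kappa\ge\kappa$.
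>
> 1. Draw independent lists $S_1,S_2$, each of $M$ i.i.d. uniform coordinates.
> 2. Set $\omega_{\max}=6\bar\kappa\sqrt k\,\|B_{S_1}\|_F/\|A_{S_1}\|_F$, or $0$ if $A_{S_1}=0$.
> 3. Let $\hat V(\omega)$ be the symmetric part of $X_{S_1}(\omega)^\top X_{S_2}(\omega)$.
> 4. Return $\hat V=\hat V(\omega)$ for the largest $\omega\in2^{\mathbb Z}$ with $\omega\le\omega_{\max}$ and $\operatorname{tr}\hat V(\omega)\ge\omega^2/8$. Return $0$ if there is none.

### 3.3 Relation to FLARE

Algorithm 1 reads at most $m$ coordinates and does not use $\mu$, $\gamma$ or $\varepsilon$. It can run on FLARE's own subnetwork $I$: draw the two lists, then relabel their distinct values by distinct random elements of $I$. This preserves their joint law. If a positive semidefinite output is needed, removing the negative eigenvalues of $\hat V$ at most doubles its trace-norm error.

## 4 Theory

We state the results here and prove them in the appendices.

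### 4.1 Optimal Subnetwork Size

> **Theorem 1.** Let $(A,B)$ be admissible, and suppose
> $$m\ge Cp\mu\Big(\frac{\kappa^2L}{\gamma\varepsilon^2}+\log\frac{\min\{k,\bar\kappa/\varepsilon\}}{\delta}\Big).\tag{3}$$
> Then, with probability at least $1-\delta$, Algorithm 1 satisfies $\|\hat V-V\|_*\le\varepsilon\operatorname{tr}V$.

For $\gamma\le1$ and $\bar\kappa=\kappa$, the first term in (3) dominates. The relative error is then at most

$$C\kappa\sqrt{\frac{p\mu\log(1/\delta)}{\gamma m}}$$

whenever this quantity is at most $1/4$. Unlike (1), this bound hides no logarithms.

> **Theorem 2.** Let $k\ge2$ and $4k/p\le\mu\le1$. Suppose that, on every admissible pair, an estimator of size $m$ returns a number within $\varepsilon\operatorname{tr}V$ of $\operatorname{tr}V$ with probability at least $1-\delta$. Then
> $$m\ge c\min\Big\{p,\;p\mu\Big(\frac{\kappa^2L}{\gamma\varepsilon^2}+\log\frac{\min\{k,\kappa/\varepsilon\}}{\delta}\Big)\Big\}.$$

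Reading all $p$ coordinates gives $V$ exactly. Theorem 1 with $\bar\kappa=\kappa$ therefore matches Theorem 2 in all parameters simultaneously.

### 4.2 Worst-Case Error of FLARE

Put $q=m/p$ and

$$\rho=\frac{\kappa}{q}\sqrt{\frac{\mu}{\gamma}\,\min\Big\{\frac q\delta,\ \frac{L}{\log(e/q)}\Big\}}.$$

> **Theorem 3.**
>
> (a) If $(A,B)$ is admissible and $q\ge C\mu\log(k/\delta)$, then $\|\tilde V-V\|_*\le C(\rho+\rho^2)\operatorname{tr}V$ with probability at least $1-\delta$.
>
> Now let $k\ge2$ and $4k/p\le\mu\le1$.
>
> (b) If $C\mu\log(k/\delta)\le q\le1/4$, some admissible pair has $\operatorname{tr}(\tilde V-V)\ge c(\rho+\rho^2)\operatorname{tr}V>0$ with probability greater than $\delta$.
>
> (c) If $0<q\le c\min\{1,\mu\log(k/\delta)\}$, then for every $\Lambda>0$ some admissible pair has $\operatorname{tr}\tilde V>\Lambda\operatorname{tr}V$ with probability greater than $\delta$.

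The first branch of $\rho$ is (1) without logarithms. The second branch is better when $\delta\ll q$. Part (c) shows that (1) needs a lower bound on $m$ as an additional hypothesis.

For example, fix $\kappa,\gamma,\varepsilon,\delta$ and take $\mu=4k/p$ with $p\ge k\log k$. The optimal size is then $\Theta(k)$, while FLARE needs $\Theta(k\log k)$.

### 4.3 Propagation through the Denoising Steps

The recursion of Gupta et al. gives the final covariance as $\Sigma_0^{\rm ep}=\sum_{t=1}^Tc_tV_t$, with schedule-dependent weights $c_t\ge0$. The trajectories do not depend on the subnetwork.

Consider $Q$ generated samples whose steps are all admissible, and apply Theorem 1 with $\delta/(QT)$ in place of $\delta$. By a union bound and the triangle inequality, with probability at least $1-\delta$ one subnetwork gives

$$\Big\|\sum_tc_t\hat V_t-\Sigma_0^{\rm ep}\Big\|_*\le\varepsilon\operatorname{tr}\Sigma_0^{\rm ep}$$

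for all $Q$ samples. The required size grows like $\log(QT)$. The same union bound applied to (1) makes it grow like $QT$.

## 5 Conclusion and Limitations

Theorems 1 and 2 determine the subnetwork size needed under the assumptions of Gupta et al. Uniform sampling is optimal in the worst case, provided the plug-in formula is replaced by a robust one.

**Limitations.** Like the original theorem, ours concern the pseudoinverse covariance with $nd\le p$, not the damped covariance. Algorithm 1 solves several convex programs per step, so its optimality concerns subnetwork size and not running time. We have not optimized the constants, and we report no experiments.

## Appendix A: Imported Results

**Imported Theorem 1** (Hoeffding, 1963; Tropp, 2012; Pinelis, 1994). Let $Y$ be a sum of independent terms.

(a) If the terms lie in $[0,1]$, then $\mathbb Ee^{\theta Y}\le\exp((e^\theta-1)\mathbb EY)$ for all real $\theta$. Moreover, $\Pr(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$ and $\Pr(Y\ge2\mathbb EY)\le e^{-\mathbb EY/3}$.

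(b) If the terms are $k\times k$ positive semidefinite matrices of norm at most $\mu$, and $\mathbb EY=qI_k$, then $\Pr(\lambda_{\min}(Y)\le q/2)\le ke^{-q/(8\mu)}$.

(c) If the terms are centered Euclidean vectors of norm at most $b$, with total second moment at most $v$, then $\Pr(\|Y\|>\sqrt{2vx}+\frac23bx)\le2e^{-x}$ for $x>0$.

*Remark.* Each bound is proved by estimating the expectation of a convex function of $Y$. Each therefore also holds for uniform sampling without replacement (Hoeffding, 1963, Theorem 4; Gross and Nesme, 2010).

**Imported Theorem 2** (Joag-Dev and Proschan, 1983). For a uniform $m$-subset, consider increasing events that depend on disjoint sets of coordinates. The probability that all occur is at most the product of their probabilities.

**Imported Theorem 3** (Bretagnolle–Huber; see Tsybakov, 2009, Chapter 2). The two error probabilities of any test between $P_0$ and $P_1$ sum to at least $\frac12e^{-\mathrm{KL}(P_1\|P_0)}$.

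## Appendix B: Proof of Theorem 1

In this appendix, $q=M/p$ and $N=q/\mu$. Since $M\ge m/4$ and $\ell\le2L$, condition (3) makes $N$ at least a large constant times each of

$$\ell,\qquad \frac{\kappa^2\ell}{\gamma\varepsilon^2},\qquad \log\min\{k,\bar\kappa/\varepsilon\}.$$

We use this without further comment. In **Case I**, $k\le\bar\kappa/\varepsilon$, and we set $\zeta=0$. In **Case II**, $k>\bar\kappa/\varepsilon$, and we set $\zeta=e^{-N/128}$.

Let $\Gamma=U^\top A$, so that $A=U\Gamma$, and let $x=\|X_\star\|_F$. If $x=0$, alignment gives $B=0$ and the algorithm returns $0$. So assume $x>0$.

For a list $S=(i_1,\dots,i_M)$, the index $j$ always denotes a position. We abbreviate $u_{i_j}$ and $r_{i_j}$ to $u_j$ and $r_j$.

### B.1 A substitute for the subspace embedding

Say that $S$ *certifies* a matrix $W$ with $k$ rows if, for every $O\subseteq[M]$ with $|O|\le s$ and every $D\in\mathbb R^{k\times d}$,

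$$\|W^\top D\|_*\le\|W\|_F\Big(\frac8{\sqrt q}\Big(\sum_{j\notin O}\|D^\top u_j\|^2\Big)^{1/2}+\zeta\|D\|_F\Big).\tag{4}$$

**Lemma 1.** In Case I, $S$ certifies every $W$ with probability at least $1-ke^{-N/8}$. In Case II, fix $W$ and either half of $S$. Then $S$ certifies $W$ with probability at least $1-2^s\zeta^4$ over the other half.

*Proof.* In Case I, Imported Theorem 1(b) gives $\sum_ju_ju_j^\top\succeq\frac q2I_k$ with the stated probability. Deleting at most $s$ terms lowers the smallest eigenvalue by at most $s\mu\le q/4$. Now (4) follows from $\|W^\top D\|_*\le\|W\|_F\|D\|_F$.

In Case II, normalize $\|W\|_F=1$ and number the random half $1,\dots,M/2$. Say that a set $J$ of these positions *represents* $W$ if there are vectors $c_j$ with

$$\sum_{j\in J}\|c_j\|^2\le\frac{64}q,\qquad\Big\|W-\sum_{j\in J}u_jc_j^\top\Big\|_F\le e^{-N/32}=\zeta^4.\tag{5}$$

This property passes to supersets. If some $J$ disjoint from $O$ represents $W$, Cauchy–Schwarz gives (4) for that $O$ and all $D$.

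*Construction.* Let $\chi_j\in\{0,1\}$ be independent fair coins, and put $J=\{j:\chi_j=1\}$ and $a=q/32$. Starting from $W_0=W$, and writing $y_j=\|W_j\|_F^2$, define

$$h_j=\frac1{\mu+a\sqrt{y_{j-1}}},\qquad c_j=\chi_jh_jW_{j-1}^\top u_j,\qquad W_j=W_{j-1}-u_jc_j^\top .$$

Let $\theta_j=\chi_j\|W_{j-1}^\top u_j\|^2/y_{j-1}$. If $y_{j-1}=0$, use $\theta_j=\chi_j\|W^\top u_j\|^2$ instead. Since $h_j\|u_j\|^2\le1$, expanding the square gives

$$y_{j-1}-y_j\ge h_j\theta_jy_{j-1}.\tag{6}$$

*Coefficients.* By (6),

$$\|c_j\|^2=h_j^2\theta_jy_{j-1}\le h_j(y_{j-1}-y_j)\le\int_{y_j}^{y_{j-1}}\frac{dy}{a\sqrt y}.$$

Hence $\sum_j\|c_j\|^2\le2/a=64/q$ always holds.

*Remainder.* If $y_{M/2}>0$, then (6) also gives

$$\sum_j\theta_j\le\int_{y_{M/2}}^1\Big(\frac\mu y+\frac a{\sqrt y}\Big)dy\le\mu\log\frac1{y_{M/2}}+\frac q{16}.$$

So $\sum_j\theta_j\ge q/8$ implies $y_{M/2}\le e^{-N/16}$, which completes (5).

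Each $\theta_j$ lies in $[0,\mu]$ and has conditional mean $1/(2p)$ given the past, because $U^\top U=I_k$. Convexity gives $e^{-\theta_j/\mu}\le1-(1-e^{-1})\theta_j/\mu$. Iterated conditioning and Markov's inequality then yield

$$\Pr\Big(\sum_j\theta_j<\frac q8\Big)\le\exp\Big(\frac N8-(1-e^{-1})\frac N4\Big)\le e^{-N/32}.$$

Thus $J$ fails to represent $W$ with probability at most $\zeta^4$.

*Deletions.* Suppose that $S$ does not certify $W$, and let $O$ witness this. Conditionally on $S$, the set $J$ avoids $O$ with probability at least $2^{-s}$, and in that event $J$ does not represent $W$. Therefore $2^{-s}\Pr(S\text{ does not certify }W)\le\zeta^4$. ∎

### B.2 The sampled residuals

Define

$$\tau=\|R\|_F\sqrt{q/\ell},\qquad\alpha=\|R\|_F\sqrt{\ell/N},\qquad\text{so that}\quad\ell\tau\sqrt\mu=q\alpha .$$

Let $O_0=\{j:\|r_j\|>\tau\}$ and $r_j^\circ=r_j\mathbf 1\{j\notin O_0\}$. Let $g_1$ and $g_2$ be the sums of $u_j(r_j^\circ)^\top$ over the two halves of $S$.

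**Lemma 2.** With probability at least $1-6e^{-\ell}$, the following hold.

1. $|O_0|\le3\ell$ and $\sum_j\|r_j^\circ\|^2\le3\ell\tau^2$.
2. $S$ certifies $g_1$ and $g_2$, and each has Frobenius norm at most $3q\alpha$.
3. The sum of $\|r_j\|^2$ over those $j$ for which $S$ does not certify $u_j$ is at most $\zeta^2q\|R\|_F^2$.

*Proof.* All claims are trivial if $R=0$. Otherwise, $\sum_j\min\{\|r_j\|^2/\tau^2,1\}$ has mean at most $\ell$. By Imported Theorem 1(a) with $\theta=1$, it exceeds $3\ell$ with probability at most $e^{-\ell}$. This gives item 1.

Since $\sum_iu_ir_i^\top=U^\top R=0$,

$$\|\mathbb Eg_1\|_F=\frac q2\Big\|\sum_{i:\|r_i\|>\tau}u_ir_i^\top\Big\|_F\le\frac{q\sqrt\mu\,\|R\|_F^2}{2\tau}=\frac{q\alpha}2 .$$

Apply Imported Theorem 1(c) with $b=2\sqrt\mu\,\tau$ and $v=q\mu\|R\|_F^2/2$. It gives $\|g_1-\mathbb Eg_1\|_F\le\frac73q\alpha$ except with probability $2e^{-\ell}$. The same holds for $g_2$.

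In Case I, Lemma 1 gives all remaining claims except with probability $ke^{-N/8}\le e^{-\ell}$.

In Case II, each of $g_1$, $g_2$ and $(u_j,r_j)$ is determined by one half of $S$. By Lemma 1, each of $g_1,g_2$ fails to be certified with probability at most $2^s\zeta^4$. Likewise, the sum in item 3 has mean at most $2^s\zeta^4q\|R\|_F^2$. By Markov's inequality, the remaining claims fail with probability at most $2^s(2\zeta^4+\zeta^2)\le e^{-\ell}$. ∎

### B.3 Accuracy in certified directions

**Lemma 3.** On the event of Lemma 2, for every $\omega\ge x$ and every $W$ such that $S$ certifies $\Gamma^{-\top}W$,

$$\|W^\top(X_S(\omega)-X_\star)\|_*\le\frac{\varepsilon\omega}{32}\|W\|_F .$$

*Proof.* Let $(\hat X,\hat E)$ solve (2), with $\hat X=X_S(\omega)$. Set

$$D=\Gamma(\hat X-X_\star),\quad v_j=D^\top u_j,\quad Z=B_S-A_S\hat X-\hat E,\quad\hat\tau=\|Z\|_F/\sqrt s,$$

and let $\hat O=\{j:\hat E_j\ne0\}$. The rows of $Z$ are $Z_j=r_j-v_j-\hat E_j$.

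*Optimality conditions.* There is a subgradient $\Theta$ of $\|\cdot\|_F$ at $Z$ with the following properties:

- $\|\Theta\|_F\le1$ and $Z=\|Z\|_F\Theta$.
- $\|\Theta_j\|\le s^{-1/2}$ for all $j$, and $\Theta_j=s^{-1/2}\hat E_j/\|\hat E_j\|$ for $j\in\hat O$.
- $\langle\Theta,A_S(\hat X-X_\star)\rangle\ge0$, because $X_\star$ is feasible.

It follows, also when $Z=0$, that $|\hat O|\le s$, that $\|Z_j\|\le\hat\tau$, and that $\sum_j\langle Z_j,v_j\rangle\ge0$. Moreover, $Z_j=w_j(r_j-v_j)$ for weights $w_j\in[0,1]$ that equal $1$ outside $\hat O$. Hence

$$\mathcal E^2:=\sum_jw_j\|v_j\|^2\le\sum_jw_j\langle r_j,v_j\rangle=\langle g_1+g_2,D\rangle+\sum_{j\in\hat O\cup O_0}\langle w_jr_j-r_j^\circ,v_j\rangle.\tag{7}$$

Let $\Phi=8\mathcal E/\sqrt q+\zeta\|D\|_F$. By (4) with $O=\hat O$, every certified $W'$ satisfies

$$\|W'^\top D\|_*\le\|W'\|_F\,\Phi.\tag{8}$$

In particular, $\|v_j\|\le\sqrt\mu\,\Phi$ whenever $u_j$ is certified.

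*The fitted scale.* Split the rows of $Z$ according to $O_0$ and use item 1. This gives

$$6\ell\hat\tau^2=\|Z\|_F^2\le3\ell\hat\tau^2+(\sqrt{3\ell}\,\tau+\mathcal E)^2 .$$

Thus $\hat\tau\le\tau+\mathcal E/\sqrt{3\ell}$.

*Bounding (7).* We divide the right side into four parts.

- By item 2 and (8), $\langle g_1+g_2,D\rangle\le6q\alpha\Phi$.
- For positions with $u_j$ not certified, use $\|w_jr_j-r_j^\circ\|\le\|r_j\|$ and $\|v_j\|\le\sqrt\mu\|D\|_F$. The sum has at most $9\ell$ terms. By Cauchy–Schwarz and item 3, these positions contribute at most $3q\alpha\zeta\|D\|_F\le3q\alpha\Phi$.
- Certified positions in $\hat O\setminus O_0$ contribute at most $6\ell\tau\sqrt\mu\,\Phi=6q\alpha\Phi$.
- For certified positions in $O_0$, we have $r_j^\circ=0$ and $\|w_jr_j\|\le\hat\tau+\|v_j\|$. They contribute at most
$$3\ell(\hat\tau+\sqrt\mu\,\Phi)\sqrt\mu\,\Phi\le3q\alpha\Phi+\sqrt{3\ell\mu}\,\mathcal E\Phi+3\ell\mu\Phi^2.$$

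Adding these bounds and using $\mathcal E\le\sqrt q\,\Phi/8$, we obtain

$$\frac{\mathcal E^2}q\le18\alpha\Phi+\Big(\frac18\sqrt{\frac{3\ell}N}+\frac{3\ell}N\Big)\Phi^2\le18\alpha\Phi+\frac{\Phi^2}{256}.$$

Since $\Phi^2\le128\mathcal E^2/q+2\zeta\|D\|_F\Phi$, it follows that $\Phi\le4608\alpha+4\zeta\|D\|_F$.

Alignment gives $\|R\|_F\le\sigma_1x/\sqrt\gamma$, and the constraint gives $\|D\|_F\le2\sigma_1\omega$. Therefore

$$\frac\Phi{\sigma_k}\le\kappa\omega\Big(4608\sqrt{\frac\ell{\gamma N}}+8\zeta\Big)\le\frac{\varepsilon\omega}{32}.$$

To finish, apply (8) to $W'=\Gamma^{-\top}W$, whose Frobenius norm is at most $\|W\|_F/\sigma_k$. ∎

### B.4 Selecting the radius

Assume the event of Lemma 2 for both lists. It fails with probability at most $12e^{-\ell}$.

*The search range.* Let $S=S_1$ and $Y=\Gamma X_\star$. By Imported Theorem 1(a) and Markov's inequality, except with probability $2e^{-\ell}$,

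$$\frac{qk}2\le\sum_j\|u_j\|^2\le2qk,\qquad\sum_j\|Y^\top u_j\|^2\ge\frac q2\|Y\|_F^2,\qquad\|B_S\|_F^2\le e^\ell q\|B\|_F^2 .$$

The first bound gives $\sigma_k^2qk/2\le\|A_S\|_F^2\le2\sigma_1^2qk$. Using $\alpha\le\|Y\|_F\sqrt{\ell/(\gamma N)}$, we also get

$$\|B_S\|_F^2\ge\sum_{j\notin O_0}\|Y^\top u_j+r_j\|^2\ge\Big(\frac q2-3\ell\mu\Big)\|Y\|_F^2-12q\alpha\|Y\|_F\ge\frac q4\sigma_k^2x^2 .$$

Finally, $\|B\|_F^2\le(1+1/\gamma)\sigma_1^2x^2$ and $1/\gamma\le N$. Together these imply

$$2x\le\omega_{\max}\le\bar\omega:=9\bar\kappa^2e^{\ell/2}\sqrt{1+N}\,x .$$

*Certificates.* Let $\mathcal G=2^{\mathbb Z}\cap[x,\bar\omega]$, a deterministic set. We need $S_2$ to certify $\Gamma^{-\top}X_\star$, and $S_1$ to certify $\Gamma^{-\top}X_{S_2}(\omega)$ for each $\omega\in\mathcal G$.

In Case I, this fails with probability at most $2ke^{-N/8}\le e^{-\ell}$. In Case II, $|\mathcal G|\le N$ and the lists are independent, so it fails with probability at most $(N+1)2^s\zeta^4\le e^{-\ell}$. The total failure probability is at most $15e^{-\ell}<\delta$.

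*Conclusion.* For $\omega\in\mathcal G$, write $X_1,X_2$ for the two fits. Then

$$X_1^\top X_2-V=(X_1-X_\star)^\top X_2+X_\star^\top(X_2-X_\star).$$

Applying Lemma 3 to each term gives

$$\|\hat V(\omega)-V\|_*\le\varepsilon\omega^2/16.\tag{9}$$

Recall that $\operatorname{tr}V=x^2$. By (9), the power of two in $[x,2x)$ passes the test in step 4. The selected radius $\omega$ therefore lies in $\mathcal G$. Because it passes the test, $\omega^2/8\le x^2+\omega^2/16$, so $\omega\le4x$. Now (9) gives $\|\hat V-V\|_*\le\varepsilon x^2$. ∎

## Appendix C: Proof of Theorem 2

From here on, $q=m/p$. In all hard instances, only the first column of $B$ is nonzero, so we treat $B$ and $X_\star$ as vectors.

Let $b=\lceil1/\mu\rceil\le2/\mu$. Choose disjoint blocks $P_1,\dots,P_k\subset[p]$ of size $b$. They cover at most $p/2$ coordinates. The matrix $U_0$ with columns $\mathbf 1_{P_j}/\sqrt b$ is orthonormal and has coherence at most $\mu$.

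**Lemma 4.** Let $2\le K\le k$ and $q\le1/4$. If a uniform $m$-subset misses one of $P_1,\dots,P_K$ with probability at most $4\delta$, then $q\ge\log(K/\delta)/(8b)$.

*Proof.* A given block is missed with probability

$$\pi=\prod_{i=0}^{b-1}\Big(1-\frac m{p-i}\Big)\ge(1-2q)^b\ge e^{-4qb}.$$

By Imported Theorem 2, $1-4\delta\le(1-\pi)^K$, so $K\pi\le8\delta$. Hence $4qb\ge\log(K/(8\delta))\ge\frac12\log(K/\delta)$. ∎

Apply a uniformly random permutation to the rows of each instance. This preserves admissibility and $V$. Every new query then reveals a uniformly random unseen row, whichever coordinate is requested. We may therefore assume that the estimator receives a uniform $m$-subset of the rows, independent of the instance, together with their original indices.

**The logarithmic term.** Let $K\ge2$ be the largest even integer not exceeding $\min\{k,\max\{\kappa,1/(2\varepsilon)\}\}$. Draw $\xi\in\{\pm1\}^K$ uniformly subject to $\sum_j\xi_j=0$ under hypothesis $H_0$, and subject to $\sum_j\xi_j=2$ under $H_1$. Pad vectors with zeros to length $k$. We use one of two constructions, both admissible with $R=0$.

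- If $K\le1/(2\varepsilon)$, take $A=U_0$ and $B=U_0(\mathbf 1_{[K]}+\xi)/2$. Then $\operatorname{tr}V$ equals $K/2$ under $H_0$ and $K/2+1$ under $H_1$.
- Otherwise $K\le\kappa$. Take $A=U_0(I_k+(\kappa-1)vv^\top)^{-1}$ with $v=\mathbf 1_{[K]}/\sqrt K$, and $B=U_0\xi$. Then $\operatorname{tr}V$ equals $K$ under $H_0$ and $K+4(\kappa^2-1)/K$ under $H_1$.

In both cases, the ratio of the two values is at least $1+4\varepsilon>(1+\varepsilon)/(1-\varepsilon)$. An accurate estimate thus identifies the hypothesis.

Condition on a subset that misses $P_j$ for some $j\le K$. The data then depend only on $(\xi_i)_{i\ne j}$. Under either hypothesis, this vector has sum $1$ with probability at least $1/2$, and it is uniform given that sum. Every test therefore has conditional average error at least $1/4$.

It follows that one of the $K$ blocks is missed with probability at most $4\delta$. Also $K\ge\frac12\min\{k,\sqrt{\kappa/(2\varepsilon)}\}$, so $(K/\delta)^2\ge\min\{k,\kappa/\varepsilon\}/\delta$. Lemma 4 now gives

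$$q\ge c\min\Big\{1,\ \mu\log\frac{\min\{k,\kappa/\varepsilon\}}\delta\Big\}.\tag{10}$$

**The variance term.** It remains to prove

$$q\ge c\min\{1,\ \mu\kappa^2L/(\gamma\varepsilon^2)\}.\tag{11}$$

Let $\theta=8\max\{\varepsilon\sqrt\gamma/\kappa,\sqrt{L/b}\}$. If $\theta>1$, then $\kappa^2/(\gamma\varepsilon^2)<64$ or $\mu L>1/64$. In either case, (11) follows from (10).

Suppose $\theta\le1$, and put $\lambda=8\varepsilon/\theta\le\kappa/\sqrt\gamma$. Let $\xi_i$, $i\in P_2$, be independent signs with mean $0$ under $H_0$ and mean $\theta$ under $H_1$. Set $\xi_i=0$ elsewhere, and take

$$A=U_0\operatorname{diag}(\kappa,1,\dots,1),\qquad B=A(e_1+e_2)+\lambda\xi/\sqrt b .$$

Then $\|R\|^2\le\lambda^2$ and $\|AX_\star\|^2\ge\kappa^2$, so the pair is admissible. Moreover, $\operatorname{tr}V=1+(1+\lambda\bar\xi)^2$, where $\bar\xi$ is the average of the $b$ signs.

By Hoeffding's inequality, $\bar\xi$ is within $\theta/4$ of its mean except with probability $2e^{-b\theta^2/32}\le2\delta^2$. On that event, $\operatorname{tr}V\le1+(1+2\varepsilon)^2$ under $H_0$, and $\operatorname{tr}V\ge1+(1+6\varepsilon)^2$ under $H_1$. These ranges remain separated after a relative error of $\varepsilon$, since

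$$(1-\varepsilon)\big(1+(1+6\varepsilon)^2\big)-(1+\varepsilon)\big(1+(1+2\varepsilon)^2\big)=4\varepsilon+16\varepsilon^2-40\varepsilon^3>0.$$

The estimator thus yields a test whose error probabilities sum to at most $3\delta$.

Each revealed sign contributes at most $\theta^2$ to the KL divergence, and $qb$ signs are revealed on average. Imported Theorem 3 gives $qb\theta^2\ge\log(1/(6\delta))\ge L/3$. Substituting $\theta$ proves (11). Averaging (10) and (11) proves the theorem. ∎

## Appendix D: Proof of Theorem 3

**Part (a).** Let $f_i=u_ir_i^\top$ and $g=\sum_{i\in I}f_i$. Then $\sum_if_i=0$ and $F^2:=\sum_i\|f_i\|_F^2\le\mu\|R\|_F^2$.

By Imported Theorem 1(b), $U_I^\top U_I\succeq\frac q2I_k$ except with probability $\delta/2$. On that event,

$$\Delta:=\tilde X-X_\star=\Gamma^{-1}(U_I^\top U_I)^{-1}g,\qquad\|\Delta\|_F\le\frac{2\|g\|_F}{q\sigma_k}.$$

We may assume $F>0$. We give two bounds on $\|g\|_F$, each failing with probability at most $\delta/2$.

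First, $\mathbb E\|g\|_F^2\le qF^2$, so Markov's inequality gives $\|g\|_F\le F\sqrt{2q/\delta}$.

Second, let $L'=2L$, $\tau=Fq^{1/4}/\sqrt{L'}$ and $\theta=\frac12\log(e/q)$. The number of sampled terms of norm greater than $\tau$ has mean at most $L'\sqrt q$. By Imported Theorem 1(a), it exceeds $3L'/\theta$ with probability at most $e^{(\sqrt e-3)L'}\le\delta^2$. Otherwise, by Cauchy–Schwarz, these terms sum to a matrix of norm at most $F\sqrt{3L'/\theta}$.

The sum of the remaining sampled terms has a mean of norm at most $qF^2/\tau$. By Imported Theorem 1(c), except with probability $2\delta^2$, that sum has norm at most

$$qF^2/\tau+F\sqrt{2qL'}+\tfrac43\tau L'\le4Fq^{1/4}\sqrt{L'}\le CF\sqrt{L/\theta}.$$

Since $3\delta^2\le\delta/2$, the second bound is $\|g\|_F\le CF\sqrt{L/\log(e/q)}$.

Use the smaller of the two bounds, together with $\|R\|_F\le\sigma_1\|X_\star\|_F/\sqrt\gamma$. This gives $\|\Delta\|_F\le C\rho\|X_\star\|_F$. The claim follows from $\|\tilde V-V\|_*\le2\|X_\star\|_F\|\Delta\|_F+\|\Delta\|_F^2$.

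**Part (b).** Let $\nu=\kappa/\sqrt\gamma$. For a set $P'\subseteq P_2$ of size $z$, take

$$A=U_0\operatorname{diag}(\kappa,1,\dots,1),\qquad B=A(e_1+e_2)+\frac\nu{\sqrt z}\Big(\mathbf 1_{P'}-\frac zb\mathbf 1_{P_2}\Big).$$

The last term is orthogonal to the range of $A$ and has norm at most $\nu$. So the pair is admissible and $\operatorname{tr}V=2$.

Let $z_I=|I\cap P'|$ and $b_I=|I\cap P_2|$. Since $qb\ge CL$, except with probability $\delta$ the set $I$ meets $P_1$ and $b_I\le2qb$. If also $z_I\ge1$, then $\tilde X_1=1$ and

$$\tilde X_2-1=\nu\sqrt{\frac bz}\Big(\frac{z_I}{b_I}-\frac zb\Big)\ge\frac\nu{q\sqrt{bz}}\Big(\frac{z_I}2-qz\Big).\tag{12}$$

We choose $z$ according to the size of $q$.

- If $q\le6\delta$, take $z=\lceil6\delta/q\rceil$. Then $6\delta\le qz\le12\delta\le3/8$ and $z\le b$. With probability at least $1-e^{-6\delta}\ge3\delta$, we have $z_I\ge1$. The right side of (12) is then at least $\nu/(8q\sqrt{bz})\ge c\rho$.
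- If $q>6\delta$, take $z=\lfloor\log(1/(3\delta))/\log(2/q)\rfloor$. Then $1\le z\le L\le\min\{b,m/2\}$ and $z\ge cL/\log(e/q)$. With probability at least $(q/2)^z\ge3\delta$, we have $z_I=z$. The right side of (12) is then at least $\nu\sqrt{z/b}/(4q)\ge c\rho$.

In both cases, $\operatorname{tr}(\tilde V-V)=\tilde X_2^2-1\ge2c\rho+c^2\rho^2$ with probability at least $2\delta$.

**Part (c).** Let $P_0$ be the set of coordinates outside all blocks, so $|P_0|\ge p/2$. For small $\eta>0$ and $\beta=1/(2\sqrt{\gamma p})$, set

$$A_\eta=U_0+\eta\,\mathbf 1_{P_0}\mathbf 1_k^\top,\qquad A=A_\eta(A_\eta^\top A_\eta)^{-1/2},\qquad B=Ae_1+\beta\mathbf 1_{P_0}.$$

The matrix $A$ has orthonormal columns. Since $A_\eta^\top A_\eta\succeq I_k$, its squared row norms are at most $1/b$ on the blocks and at most $k\eta^2$ on $P_0$. Also $\gamma\|R\|^2\le1/4$, and $X_\star\to e_1$ as $\eta\to0$. The pair is therefore admissible for small $\eta$, and $\operatorname{tr}V\to1$.

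By Lemma 4 with $K=k$, some block is missed with probability greater than $4\delta$. The set $P_0$ is hit with probability at least $1/2$. By Imported Theorem 2, both happen with probability greater than $2\delta$. This event does not depend on $\eta$.

On this event, the distinct rows of $A_I$ are linearly independent, and equal rows have equal entries of $B$. Hence $A_I\tilde X=B_I$. A sampled row $a^\top$ from $P_0$ then gives $a^\top(\tilde X-e_1)=\beta$, so $\|\tilde X-e_1\|\ge\beta/(\sqrt k\,\eta)$. Taking $\eta$ small enough makes $\operatorname{tr}\tilde V>\Lambda\operatorname{tr}V$. ∎
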